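# A Sharp Threshold for Almost Global Memory Retrieval in Input-Driven Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the input-driven plasticity Hopfield model, an external input assigns a saliency weight to each stored memory. For orthogonal memories, a memory is known to be locally exponentially stable exactly when its weight exceeds a threshold set by the dominant weight. This criterion leaves open where the network converges from a generic state, because it does not cover spurious attractors. We prove that, for the hyperbolic tangent and a broad class of other sigmoids, the same threshold governs the global dynamics. The dominant memory is retrieved from almost every initial condition if and only if no other weight exceeds the threshold, for any number of neurons and memories. We then remove orthogonality. For arbitrary memories, almost every trajectory reaches an explicit overlap with the dominant one whenever the norm of the crosstalk is at most the threshold. For random memories this gives almost global retrieval at linear load, and the threshold remains sharp at every sublinear load. Finally, we show that the local and global thresholds can differ for sigmoids outside our class.

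## 1 Introduction

A Hopfield network retrieves a memory by descending an energy landscape (Hopfield, 1984). The landscape produced by Hebbian learning also contains minima that were never stored, notably mixtures of memories (Amit et al., 1985; Gayrard, 2025). Giving the memories unequal weights changes this picture. Viana et al. (1996) studied how the disappearance of spurious minima depends on the weights of a few random patterns, and Karandashev et al. (2012) used methods from statistical physics to determine which weighted patterns remain retrievable.

In the input-driven plasticity (IDP) model of Betteti et al. (2025), the input sets the weights, with the aim of making retrieval independent of the initial state. The main theorem of that work gives a threshold $\alpha^\star$ for the local stability of each of a set of orthogonal memories. Attraction from almost all initial conditions is illustrated there for two memories, but is not proved. Later work treats stochastic retrieval through contraction theory (Betteti and Bullo, 2025) and builds sequential retrieval on the local threshold (Betteti et al., 2026a,b). The theory of sequential retrieval also assumes orthogonality and leaves spurious states aside.

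The closest global result that we know comes from collective decision-making. For saturated networks with nonnegative couplings, Fontan and Altafini (2018) exclude equilibria of mixed sign while the second eigenvalue of the coupling matrix is at most one. The IDP counterpart of this condition is that only one memory exists as an equilibrium. Beyond that point competing equilibria do exist, and the problem is to decide whether any of them can attract.

We solve this problem by showing that no competing attractor, pure or spurious, exists until a second weight exceeds $\alpha^\star$. The proof does not enumerate the equilibria. It reduces the equilibrium and stability conditions to two averages over the neurons, and shows that these are incompatible unless the state is aligned with the dominant memory. The other memories enter only through a matrix norm, so the argument also covers correlated and random memories.

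## 2 Results

### 2.1 Primer on the IDP Hopfield Model

Let $\xi^1,\dots,\xi^P\in\{-1,1\}^N$ be the memories, with $P\ge2$. Under a constant input, the network evolves as

$$
\dot x=-x+W\Psi(x),\qquad W=\frac1N\sum_{\mu=1}^P\alpha_\mu\,\xi^\mu{\xi^\mu}^\top, \tag{1}
$$

where $\Psi(x)=(\psi(x_1),\dots,\psi(x_N))$ and the input determines the saliency weights $\alpha_\mu$. Throughout, $\alpha_1\ge\dots\ge\alpha_P\ge0$ and $\alpha_1>1$. The overlap of a state with the $\mu$-th memory is $m_\mu(x)={\xi^\mu}^\top\Psi(x)/N$. As in Betteti et al. (2025), we always assume the following.

**(H1)** The function $\psi$ is $C^2$ and odd, $0<\psi'\le\psi'(0)=1$, $\psi(+\infty)=1$, and $\psi''<0$ on $(0,\infty)$.

For $\alpha_\rho>1$, let $\gamma_\rho$ be the positive solution of $\gamma=\alpha_\rho\psi(\gamma)$, and put $x_\rho=\gamma_\rho\xi^\rho$. Define $\gamma^\star>0$ and $\alpha^\star\in(1,\alpha_1)$ by

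$$
\psi'(\gamma^\star)=\frac1{\alpha_1},\qquad \alpha^\star=\frac{\gamma^\star}{\psi(\gamma^\star)}. \tag{2}
$$

For orthogonal memories, Betteti et al. (2025) prove that $x_\rho$ is an equilibrium, and that it is locally exponentially stable if and only if $\alpha_\rho>\alpha^\star$. Since (1) is symmetric under $x\mapsto-x$, retrieval is always understood up to sign.

### 2.2 From Local Stability to Almost Global Retrieval

The sharp results use two further properties of the activation function.

**(H2)** The function $k(z)=\dfrac{-z^2\psi''(z)}{\psi(z)-z\psi'(z)}$ is nonincreasing on $(0,\infty)$.

**(H3)** The function $\psi$ is real analytic.

Both hold for $\tanh z$, for $z/\sqrt{1+z^2}$, and for the normalized arctangent and error functions. Analyticity is used only to pass from equilibria to trajectories. Under (H1)–(H3), for any set of orthogonal memories, we prove the following.

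1. Almost every trajectory converges to $x_1$ or $-x_1$ **if and only if** $\alpha_2\le\alpha^\star$.
2. Whatever the weights, every locally exponentially stable equilibrium $x\ne\pm x_1$ satisfies
$$
\sum_{\mu=2}^P\alpha_\mu(\alpha_\mu-\alpha^\star)\,m_\mu(x)^2>0. \tag{3}
$$

At a pure memory $x_\rho$, inequality (3) is the known condition $\alpha_\rho>\alpha^\star$. At a mixture, it says that a weighted average of the saliencies involved must exceed the same threshold.

### 2.3 Correlated and Random Memories

For memories that need not be orthogonal, define the crosstalk matrix and an overlap level by

$$
B=\frac1N\sum_{\mu=2}^P\alpha_\mu\,\xi^\mu{\xi^\mu}^\top,\qquad
m^\star=\frac{\psi(\gamma^\star)}2\left(1+\sqrt{1-\frac{\alpha^\star}{\alpha_1}}\right).
$$

Still under (H1)–(H3), we obtain three further results.

3. For **arbitrary** memories with $\|B\|\le\alpha^\star$, almost every trajectory converges to an equilibrium $x$ such that
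$$
|m_1(x)|>m^\star,\qquad \min_\pm\|x\pm x_1\|\le C\,\|B\xi^1\|. \tag{4}
$$
The constant $C$ depends only on $\psi$ and $\alpha_1$. By item 1, the bound $\alpha^\star$ on $\|B\|$ cannot be increased.
4. For independent uniform memories with $P/N\to\varrho$, the conclusion of item 3 holds with probability tending to one if
$$
\alpha_2(1+\sqrt\varrho)^2<\alpha^\star. \tag{5}
$$
5. For independent uniform memories with $P=o(N)$, the threshold is sharp. If $\alpha_2<\alpha^\star$, then with probability tending to one there are exactly two stable equilibria. They lie near $\pm x_1$ and together attract almost every initial condition. If $\alpha_2>\alpha^\star$, there is also a stable equilibrium near $x_2$.

For $\psi=\tanh$ we have $\psi(\gamma^\star)=\sqrt{1-1/\alpha_1}$. For example, $\alpha_1=10$ gives $\alpha^\star\approx1.92$ and $m^\star\approx0.90$. As $\alpha_1\to\infty$, we have $\alpha^\star\sim\frac12\log\alpha_1$ and $m^\star\to1$. A sufficiently dominant input therefore gives almost global retrieval at any fixed load.

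### 2.4 The Role of the Activation Function

Assumption (H2) cannot simply be dropped. For an analytic sigmoid with two widely separated scales, almost global retrieval can fail with $\alpha_2<\alpha^\star$, already for two neurons.

A version with absolute constants does hold under (H1) alone. For orthogonal memories, every equilibrium other than $\pm x_1$ is linearly unstable if $\alpha_1\psi'(3\alpha_2)\ge2$. For comparison, linear instability of $x_2$ alone requires $\alpha_1\psi'(\gamma_2)>1$, and $\gamma_2/\alpha_2\to1$ as $\alpha_2\to\infty$.

Formal statements and complete proofs are in the Supporting Information.

## 3 Discussion

### Input Control of Multistability

Destabilizing the unwanted memories could, in principle, leave the network trapped in a mixture of them. Item 1 excludes this for the usual sigmoids: an input that destabilizes the second memory also removes every spurious attractor. After a switch to such an input, a random perturbation of the state that has a density, however small, leads to the new dominant memory with probability one. This supports the use of the local threshold as a switching criterion in models of sequential retrieval.

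### Limitations and Future Work

The analysis concerns constant inputs and nonnegative weights, and it gives no bound on the retrieval time. Condition (H2) is sufficient for the two thresholds to coincide, but we do not claim that it is necessary. Likewise, (5) is proved to be sharp only at vanishing load. The exact threshold at positive load remains open.

---

# Supporting Information

## Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and $\langle y\rangle=N^{-1}\sum_i y_i$. Inside an average, products and scalar functions act entrywise. "Almost every" and "null" refer to Lebesgue measure. We abbreviate

$$
a=\alpha_1,\quad b=\alpha^\star,\quad g=\gamma^\star,\quad \kappa=1-\frac ba,\quad \ell(z)=\psi(z)-z\psi'(z).
$$

Since $\ell(0)=0$ and $\ell'(z)=-z\psi''(z)$, the function $\ell$ is positive on $(0,\infty)$. Hence $\kappa=b\,\ell(g)/g\in(0,1)$.

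## The Model and the Activation Function

### The Model

Let $D(x)$ be the diagonal matrix with entries $\psi'(x_i)$. The Jacobian of (1) is $-I+WD(x)$, which is similar to the symmetric matrix $-I+D^{1/2}WD^{1/2}$.

**Definition 1.** An equilibrium is *linearly unstable* if its Jacobian has a positive eigenvalue, and *weakly stable* otherwise. It is *marginal* if it equals $g\zeta$ for some $\zeta\in\{-1,1\}^N$ with $\zeta\perp\xi^1$ and $B\zeta=b\zeta$, and in addition $B\xi^1=0$.

The Jacobian at a marginal equilibrium is $-I+W/a$, which annihilates $\xi^1$. Such an equilibrium is therefore not exponentially stable.

Multiplying the $i$-th coordinate of the state and of every memory by $\xi^1_i$ preserves the form of (1), all norms and all overlaps. Together with the symmetry $x\mapsto-x$, this lets us *normalize* any given equilibrium so that

$$
\xi^1=\mathbf 1,\qquad m:=m_1(x)=\langle\psi(x)\rangle\ge0 .
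$$

Then $W\succeq\frac aN\mathbf 1\mathbf 1^\top$, so the largest eigenvalue of $D^{1/2}WD^{1/2}$ is at least $a\langle\psi'(x)\rangle$. Every weakly stable equilibrium thus satisfies

$$
a\langle\psi'(x)\rangle\le1. \tag{S1}
$$

### The Activation Function

**Lemma 1 (Standard sigmoids).** *If $\psi$ is $C^3$ and $\phi(z)=z\psi'''(z)/\psi''(z)$ is nonincreasing on $(0,\infty)$, then (H2) holds. This applies to the four examples in Section 2.2.*

*Proof.* Integrating $\ell'=-z\psi''$ gives

$$
\frac1{k(z)}=\int_0^1 v\,\frac{\psi''(vz)}{\psi''(z)}\,dv .
$$

The logarithmic derivative in $z$ of the ratio in the integrand is $(\phi(vz)-\phi(z))/z\ge0$. Hence $1/k$ is nondecreasing.

The hypothesis is unaffected by rescaling the argument or the value of $\psi$. For $\tanh z$, $z/\sqrt{1+z^2}$, $\arctan z$ and $\operatorname{erf}z$, the function $\phi$ equals, respectively,

$$
\frac{2z}{\sinh 2z}-2z\tanh z,\qquad 1-\frac{5z^2}{1+z^2},\qquad 1-\frac{4z^2}{1+z^2},\qquad 1-2z^2 .
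$$

All four are decreasing. ∎

We measure the state in units of $g$ and define

$$
H(s)=\frac{gs-b\,\psi(gs)}{g\kappa},\qquad r(s)=\frac{H(s)}s,\qquad h=\max_{[0,1]}|H|>0,
$$

with $r(0)=H'(0)$. By (H1) and (2), $H$ is odd and strictly convex on $[0,\infty)$, and

$$
H(0)=H(1)=0,\qquad H'(1)=1,\qquad H'<1/\kappa .
$$

Thus $r$ is even, negative for $|s|<1$ and positive for $|s|>1$. Comparison with the tangent at $s=1$ gives

$$
|H(q)|\le1-q\qquad(0\le q\le1). \tag{S2}
$$

**Lemma 2 (Consequences of the shape condition).** *Assume (H2). Then*

1. *$H'(s)-1\le k(g)\,r(s)$ for every $s\in\mathbb R$;*
2. *for $0<q<1<p$,*
$$
\frac1{r(p)}+\frac1{|r(q)|}\ge\frac1{\log p}+\frac1{\log(1/q)} .
$$

*Proof.* 1. For $s>0$, differentiation gives

$$
r'(s)=\frac{b\,\ell(gs)}{g\kappa s^2}>0,\qquad H''(s)=k(gs)\,r'(s).
$$

The even function $H'-1-k(g)r$ therefore has derivative $(k(gs)-k(g))r'(s)$. This is nonnegative on $(0,1)$ and nonpositive on $(1,\infty)$. The maximum is attained at $s=1$, where the function vanishes.

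2. Put $n=k(g)-1$ and $R(v)=r(e^v)$. Since $H'=r+sr'$, part 1 reads $R'\le1+nR$, with $R(0)=0$. Let $y=\log p$ and $z=\log(1/q)$.

If $n=0$, then $r(p)\le y$ and $|r(q)|\le z$, which suffices. Otherwise, integrating $(e^{-nv}R)'\le e^{-nv}$ over $[0,y]$ and over $[-z,0]$ gives

$$
r(p)\le\frac{e^{ny}-1}n,\qquad |r(q)|\le\frac{1-e^{-nz}}n .
$$

Using $v\coth v\ge1$, we conclude that

$$
\frac1{r(p)}+\frac1{|r(q)|}\ge\frac n2\coth\frac{ny}2+\frac n2\coth\frac{nz}2\ge\frac1y+\frac1z .\qquad ∎
$$

## Location of the Stable Equilibria

### An Inequality for Averages

The next lemma is the core of the argument. Its first hypothesis will come from stability and its second from the equilibrium equation. Set

$$
Q_\tau(s)=(s-2\tau)H(s)+\tau^2,\qquad \tau^\star=\frac1{2(1-\sqrt\kappa)}=\frac{a\,m^\star}g .
$$

**Lemma 3 (Gap inequality).** *Assume (H2). Let $s\in\mathbb R^N$ and $\tau\ge0$ satisfy $\langle r(s)\rangle\ge0$ and $\langle Q_\tau(s)\rangle\le0$. Then either $\tau>\max\{\tau^\star,2h\}$, or $\tau=0$ and $s\in\{-1,1\}^N$.*

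*Proof.* If $\tau=0$, then

$$
0\ge\langle Q_0(s)-r(s)\rangle=\langle(s^2-1)r(s)\rangle .
$$

Each term on the right is nonnegative and vanishes only if $|s_i|=1$. This gives the second alternative.

Now suppose $0<\tau\le\max\{\tau^\star,2h\}$. We derive a contradiction. For $p>1$ and $0\le q<1$, define

$$
U(p)=p^2-2\tau p+\frac{\tau^2}{r(p)},\qquad V(q)=q^2+2\tau q-\frac{\tau^2}{|r(q)|}.
$$

*Step 1: if $V(q)>0$, then $U(p)>V(q)$ for all $p>1$.* The hypothesis forces $q>0$. By (S2), $1/|H(q)|\ge1+q$, so

$$
0<V(q)\le q\big(q+2\tau-\tau^2(1+q)\big).
$$

This forces $\tau<2$. With $y=\log p$ and $z=\log(1/q)$, Lemma 2 gives

$$
U(p)-V(q)\ge\Delta:=(p+q)(p-q-2\tau)+\tau^2\Big(\frac1y+\frac1z\Big).
$$

Suppose first that $\min\{y,z\}\le1$, and let $w=y+z$. We claim that

$$
\frac{p+q}{p-q}=1+\frac2{e^w-1}<\frac1y+\frac1z .
$$

For $w\le2$, the left side is less than $1+2/w\le4/w\le1/y+1/z$. For $w>2$, we have $e^w-1>2w$, so the left side is less than $1+1/w<1/y+1/z$. The claim says that $\Delta$, as a quadratic in $\tau$, has negative discriminant. Hence $\Delta>0$.

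Suppose next that $y,z>1$. Then $p-q>e-1/e>2$, so $\Delta>0$ when $\tau\le1$. For $1<\tau<2$, the inequality $\log v\le v/e$ gives $1/y\ge e/p$ and $1/z\ge eq$. Therefore

$$
\Delta\ge\frac{e\tau^2-p^2(2\tau-p)}p+q\,(e\tau^2-2\tau-q).
$$

The first term is positive because $p^2(2\tau-p)\le\frac{32}{27}\tau^3<\frac{64}{27}\tau^2<e\tau^2$. The second is positive because $e\tau^2-2\tau>e-2>1/e>q$.

*Step 2: $U(p)>0$ for all $p>1$.* If $\tau\le2h$, choose $q\in(0,1)$ with $|H(q)|=h$. Then $V(q)=q(q+2\tau-\tau^2/h)>0$, and Step 1 applies.

If $\tau\le\tau^\star$, then $1-2\tau\ge-2\tau\sqrt\kappa$. Also $p>1+\kappa H(p)$, because $H'<1/\kappa$. Hence

$$
r(p)U(p)=(p-2\tau)H(p)+\tau^2>\big(\sqrt\kappa\,H(p)-\tau\big)^2\ge0 .
$$

*Step 3: choice of a multiplier.* Since $s$ has finitely many entries, Steps 1 and 2 provide $\lambda>0$ with $\lambda<U(|s_i|)$ whenever $|s_i|>1$, and $\lambda>V(|s_i|)$ whenever $|s_i|<1$. Taking the sign of $r$ into account, we get

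$$
\begin{aligned}
Q_\tau(s_i)&\ge r(s_i)\,U(|s_i|)>\lambda r(s_i)&&\text{if }|s_i|>1,\\
Q_\tau(s_i)&\ge r(s_i)\,V(|s_i|)>\lambda r(s_i)&&\text{if }|s_i|<1,\\
Q_\tau(s_i)&=\tau^2>0=\lambda r(s_i)&&\text{if }|s_i|=1.
\end{aligned}
$$

Averaging gives $\langle Q_\tau(s)\rangle>\lambda\langle r(s)\rangle\ge0$, a contradiction. ∎

### Overlap with the Dominant Memory

We apply Lemma 3 to equilibria that satisfy

$$
\Psi(x)^\top B(B-bI)\Psi(x)\le0. \tag{S3}
$$

Since $B\succeq0$, this condition is automatic when $\|B\|\le b$.

**Theorem 1 (Overlap gap).** *Assume (H2), and let the memories be arbitrary. A weakly stable equilibrium that satisfies (S3) is either marginal or has*

$$
|m_1(x)|>\max\{m^\star,\,2hg/a\}.
$$

*Proof.* Normalize $x$, and put $s=x/g$ and $\tau=am/g$. By (S1),

$$
\langle H'(s)\rangle=\frac{1-b\langle\psi'(x)\rangle}\kappa\ge1 .
$$

Lemma 2 then gives $\langle r(s)\rangle\ge0$.

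The equilibrium equation is $B\Psi(x)=x-am\mathbf 1$. Write $G=x-b\Psi(x)=g\kappa H(s)$, so that $\langle x\rangle=\langle G\rangle+bm$. The left side of (S3), divided by $N$, equals

$$
\langle(x-am)(G-am)\rangle=\langle xG\rangle-2am\langle G\rangle+\kappa a^2m^2=g^2\kappa\,\langle Q_\tau(s)\rangle .
$$

Thus Lemma 3 applies. Its first alternative is the stated bound.

In the second alternative, $m=0$ and $x=g\zeta$ with $\zeta\in\{-1,1\}^N$. Then $\zeta\perp\mathbf 1$, and the equilibrium equation gives $B\zeta=b\zeta$. The Jacobian is $-I+W/a$, so weak stability gives $\mathbf 1^\top W\mathbf 1\le aN$, that is, $\mathbf 1^\top B\mathbf 1\le0$. Hence $B\mathbf 1=0$ and $x$ is marginal. ∎

### Distance from the Dominant Memory

**Theorem 2 (Retrieval error).** *Assume (H2), and let $x$ be a weakly stable equilibrium that is not marginal. Suppose either that $\|B\|\le b$, or that $B\xi^1=0$ and (S3) holds. Then*

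$$
\min_\pm\|x\pm x_1\|\le C\|B\xi^1\|,
$$

*where $C$ depends only on $\psi$ and $a$.*

*Proof.* We keep the notation of the previous proof and set $\varepsilon=\|B\mathbf 1\|/\sqrt N$. Constants denoted by $C$ depend only on $\psi$ and $a$.

If $\varepsilon>g\kappa h/2$, then we are in the case $\|B\|\le b$. The claim follows from $\|x\|\le(a+b)\sqrt N$ and $\|x_1\|\le a\sqrt N$. We may therefore assume $\varepsilon\le g\kappa h/2$.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$, and put $y=\Pi x$, $v=\Pi\Psi(x)$ and $f=m\,\Pi B\mathbf 1$. Then $y-f=\Pi B\Pi v$ and $\|f\|\le\varepsilon\sqrt N$. Also $\|v\|\le\|y\|$, because $\psi$ is 1-Lipschitz. If $\|B\|\le b$, then $\|y-f\|^2\le b\,(y-f)^\top v$, and expanding gives

$$
y^\top(y-bv)\le(2+b)\,\varepsilon\sqrt N\,\|y\| .
$$

If $B\mathbf 1=0$, this last inequality is exactly (S3). In both cases, with $\bar H=\langle H(s)\rangle$, it follows that for every real $s_0$

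$$
\big\langle(s-s_0)(H(s)-\bar H)\big\rangle\le C\varepsilon\,\big\langle(s-s_0)^2\big\rangle^{1/2}. \tag{S4}
$$

Next, $\bar d=\langle B\Psi(x)\rangle$ satisfies $|\bar d|\le\varepsilon$. Averaging the equilibrium equation gives

$$
\langle s\rangle=\tau+\frac{\bar d}g,\qquad \bar H=\tau+\frac{\bar d}{g\kappa}. \tag{S5}
$$

By Theorem 1, $2h<\tau\le a/g$, so $\bar H\in[3h/2,\ a/g+h/2]$. Choose $s_0>1$ with $H(s_0)=\bar H$. It lies in a compact interval $J$ that depends only on $\psi$ and $a$.

Consider the quotient $(H(\sigma)-H(s_0))/(\sigma-s_0)$ for $(\sigma,s_0)\in\mathbb R\times J$, extended by $H'(s_0)$ on the diagonal. It is continuous, and it is positive because $H\le h$ on $(-\infty,1]$ and $H'\ge1$ on $[1,\infty)$. It tends to $1/\kappa$ as $|\sigma|\to\infty$, uniformly in $s_0$. It is therefore bounded below by a positive constant, and (S4) yields

$$
\big\langle(s-s_0)^2\big\rangle^{1/2}\le C\varepsilon .
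$$

Together with (S5), this gives

$$
|s_0-H(s_0)|\le|s_0-\langle s\rangle|+|\langle s\rangle-\bar H|\le C\varepsilon .
$$

Finally, the function

$$
\sigma-H(\sigma)=\frac b{ag\kappa}\big(a\psi(g\sigma)-g\sigma\big)
$$

is concave on $[1,\infty)$, equals $1$ at $\sigma=1$, and vanishes at $\sigma_1=\gamma_1/g>1$. By concavity, its absolute value there is at least $|\sigma-\sigma_1|/(\sigma_1-1)$. Hence $|s_0-\sigma_1|\le C\varepsilon$, and $\|x-\gamma_1\mathbf 1\|\le C\varepsilon\sqrt N$. ∎

**Theorem 3 (Critical saliency for all equilibria).** *Assume (H2), and let the memories be orthogonal. Every weakly stable equilibrium other than $\pm x_1$ is marginal or satisfies (3). In particular, if $\alpha_2<\alpha^\star$, every equilibrium other than $\pm x_1$ is linearly unstable.*

*Proof.* Orthogonality gives $B\xi^1=0$ and $\|B\|=\alpha_2$. The left side of (S3) is $N$ times the left side of (3). If (3) fails at a weakly stable equilibrium that is not marginal, Theorem 2 gives $x=\pm x_1$. When $\alpha_2<b$, inequality (3) always fails, and there is no marginal equilibrium because $b$ is not an eigenvalue of $B$. ∎

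## Convergence of Trajectories and Global Threshold

### Convergence of Trajectories

**Lemma 4 (Generic limits).** *Assume (H3). Almost every trajectory of (1) converges to a weakly stable equilibrium.*

*Proof.* Trajectories are bounded in forward time because $\Psi$ is bounded. The Hopfield energy

$$
\mathrm E(x)=-\tfrac12\Psi(x)^\top W\Psi(x)+x^\top\Psi(x)-\sum_{i=1}^N\int_0^{x_i}\psi(z)\,dz
$$

is analytic and satisfies $\nabla\mathrm E=-D(x)\dot x$. Along a given trajectory, $cI\preceq D\preceq I$ for some $c>0$. Therefore

$$
\dot{\mathrm E}\le-c\|\dot x\|^2\le-c\,\|\nabla\mathrm E\|\,\|\dot x\| .
$$

A bounded $C^1$ curve along which an analytic function satisfies these inequalities converges (Absil et al., 2005, Theorem 2.2). Its limit is an equilibrium.

For a $C^1$ map with everywhere invertible derivative, consider the points whose iterates converge to a fixed point where the derivative has an eigenvalue of modulus greater than one. These points form a null set (Lee et al., 2019, Theorem 2). Applying this result to the time-one map of (1) completes the proof. ∎

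Linearization does not decide the stability of marginal equilibria, which occur exactly at the threshold. Their behavior depends on the sign of

$$
\Theta=3g\,\psi''(g)^2+\ell(g)\,\psi'''(g).
$$

**Lemma 5 (Marginal equilibria).** *Assume (H3) and $\|B\|\le b$, and let $g\zeta$ be a marginal equilibrium.*

1. *If $\Theta>0$, the initial conditions whose trajectories converge to $g\zeta$ form a null set.*
2. *If $\Theta<0$, then $g\zeta$ has arbitrarily small compact neighborhoods with smooth boundary on which the vector field points strictly inward.*

*Proof.* Put

$$
c_0=\frac{b\,\psi''(g)}{2\kappa}=\frac{g\,\psi''(g)}{2\ell(g)},\qquad
c_1=a\Big(c_0\psi''(g)+\frac{\psi'''(g)}6\Big)=\frac{a\Theta}{6\ell(g)} .
$$

Use coordinates $p\in\mathbb R$ and $w\perp\xi^1$ defined by $x=g\zeta+p\,\xi^1+c_0p^2\zeta+w$. Let $\mathcal R=p^4+|p|\|w\|+\|w\|^2$. Entrywise Taylor expansion gives

$$
\Psi(x)=\psi(g)\zeta+\frac{x-g\zeta}a+\frac{\psi''(g)}2p^2\zeta+\frac{c_1}ap^3\xi^1+O(\mathcal R).
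$$

We have $W\xi^1=a\xi^1$, $W\zeta=b\zeta$ and $Ww=Bw$. The terms in $p^2\zeta$ cancel by the choice of $c_0$, and (1) becomes

$$
\dot p=c_1p^3+O(\mathcal R),\qquad \dot w=-(I-B/a)\,w+O(\mathcal R), \tag{S6}
$$

where $I-B/a\succeq\kappa I$.

1. Let $c_1>0$ and $\mathcal C=\{\|w\|<\eta p^2\}$. Choose $\eta>0$ small, and then a small closed ball $\mathcal N$ centered at $g\zeta$. Outside $\mathcal C$ we have $\mathcal R=o(\|w\|)$, so (S6) gives

$$
p\dot p\ge\tfrac12c_1p^4\ \text{ on }\mathcal N\cap\overline{\mathcal C},\qquad
\tfrac{d}{dt}\|w\|^2\le-\kappa\|w\|^2\ \text{ on }\mathcal N\setminus\mathcal C .
$$

A trajectory that stays in $\mathcal N$ and meets $\mathcal C$ therefore remains in $\mathcal C$ with $|p|$ increasing. It cannot converge to $g\zeta$. Let $Z$ be the closed set of points whose forward trajectories stay in $\mathcal N\setminus\mathcal C$. Every trajectory converging to $g\zeta$ is in $Z$ at some integer time. Since the flow maps are diffeomorphisms, it suffices to show that $Z$ is null.

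Trajectories from $Z$ satisfy $\|x(t)-g\zeta\|=O(\|w(0)\|^{1/2}e^{-\kappa t/4})$. The difference $\delta(t)$ of two of them thus solves

$$
\dot\delta=\big(-I+W/a+K(t)\big)\delta,\qquad \int_0^\infty\|K(t)\|\,dt\le\tfrac12,
$$

provided $\mathcal N$ is small enough. The symmetric matrix $-I+W/a$ is negative semidefinite and annihilates $\xi^1$. Hence $\|\delta(t)\|\le e^{1/2}\|\delta(0)\|$, and

$$
\big|{\xi^1}^\top(\delta(t)-\delta(0))\big|\le\tfrac12e^{1/2}\,\|\xi^1\|\,\|\delta(0)\| .
$$

Since $\delta(t)\to0$ and $e^{1/2}<2$, the vector $\delta(0)$ is not a nonzero multiple of $\xi^1$. So $Z$ meets each line parallel to $\xi^1$ at most once, and it is null by Fubini's theorem.

2. Let $c_1<0$. By (S6),

$$
\tfrac d{dt}\big(p^4+\|w\|^2\big)\le4c_1p^6-2\kappa\|w\|^2+o\big(p^6+\|w\|^2\big).
$$

The small sublevel sets of $p^4+\|w\|^2$ are the required neighborhoods. ∎

### Global Threshold

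**Theorem 4 (Almost global retrieval).** *Assume (H2) and (H3).*

1. *For arbitrary memories with $\|B\|\le\alpha^\star$, almost every trajectory converges to an equilibrium that satisfies (4).*
2. *For orthogonal memories, almost every trajectory converges to $x_1$ or $-x_1$ if and only if $\alpha_2\le\alpha^\star$.*

*Proof.* 1. Differentiating $k$ gives

$$
k'(z)=-\frac{z^2}{\ell^2}\Big(\ell\psi'''+z(\psi'')^2+\frac{2\ell\psi''}z\Big).
$$

By (H2), $\ell\psi'''+z(\psi'')^2\ge-2\ell\psi''/z>0$ for $z>0$, so $\Theta>0$. There are finitely many marginal equilibria. By Lemmas 4 and 5, almost every trajectory converges to a weakly stable equilibrium that is not marginal. Theorems 1 and 2 then give (4).

2. Here $\|B\|=\alpha_2$ and $B\xi^1=0$, so sufficiency follows from part 1. Conversely, suppose $\alpha_2>b$. Then $\gamma_2>g$, because $z/\psi(z)$ is increasing. The Jacobian $-I+\psi'(\gamma_2)W$ at $x_2$ is negative definite, so an open set of initial conditions converges to $x_2$. ∎

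## Random Memories

In this section the entries $\xi^\mu_i$ are independent uniform signs. Part 2 below combines Theorem 2 with a local uniqueness argument. That argument adapts the idea of local convexity near the patterns, due to Bovier and Gayrard (1997).

**Theorem 5 (Linear load and sharpness).** *Assume (H2) and (H3), and fix $\alpha_1>1$. Each statement below holds simultaneously for all choices of the remaining weights.*

1. *Let $P/N\to\varrho\in[0,\infty)$, and fix $\beta\ge0$ with $\beta(1+\sqrt\varrho)^2<\alpha^\star$. With probability tending to one, the conclusion of Theorem 4(1) holds whenever $\alpha_2\le\beta$.*
2. *For every $0<\delta<\alpha_1-\alpha^\star$ there is $c>0$ such that, if $P\le cN$, the following hold with probability at least $1-4e^{-cN}$.*
   - *(a) If $\alpha_\rho\ge\alpha^\star+\delta$, there is a locally exponentially stable equilibrium $\hat x_\rho$ with $\|\hat x_\rho-x_\rho\|\le\delta\sqrt N$. For $\rho\ne1$ it satisfies $|m_1(\hat x_\rho)|\le2\delta$.*
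   - *(b) If $\alpha_2\le\alpha^\star-\delta$, then $\pm\hat x_1$ are the only weakly stable equilibria, and almost every trajectory converges to one of them.*

*Proof.* Let $M=N^{-1/2}[\xi^1\cdots\xi^P]$, so that $\|B\|\le\alpha_2\|M\|^2$.

1. For $\varrho>0$, we have $\|M\|^2\to(1+\sqrt\varrho)^2$ in probability (Geman, 1980). For $\varrho=0$, the corresponding upper bound follows by appending columns. Now apply Theorem 4(1).

2. *Choice of constants.* Choose $\theta\in(0,1/4)$ so that $a\psi'(\gamma_\rho)\le1-4\theta$ whenever $\alpha_\rho\ge b+\delta$. Since $\psi'$ is uniformly continuous, there is $\omega>0$ with $a|\psi'(z)-\psi'(z')|\le\theta$ for $|z-z'|\le\omega$.

We use the following bound (Vershynin, 2018, Theorem 4.6.1). With probability at least $1-2e^{-v^2}$, all singular values of an $n\times P$ matrix of independent uniform signs are within $C_0(\sqrt P+v)$ of $\sqrt n$, where $C_0$ is an absolute constant.

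For $\nu\in(0,1)$, put $L=\nu\log(e/\nu)$. There are at most $e^{LN}$ sets $S$ of at most $\nu N$ rows. Let $M_S$ be the corresponding submatrix of $M$. Taking $v^2=2LN$ and $c\le L$, a union bound gives

$$
\|M_S\|\le\sqrt\nu+3C_0\sqrt L
$$

for all these sets, with probability at least $1-2e^{-cN}$. Fix $\nu$ so small that this implies $a\|M_S\|^2\le\theta$.

Put $R=\min\{\delta,\omega\sqrt\nu\}$. With $C$ as in Theorem 2, choose $0<\eta\le\min\{\theta,\delta\}$ such that

$$
(b-\delta)(1+\eta)<b,\qquad \sqrt2\,a\eta\max\{C,1/\theta\}\le R .
$$

Apply the singular value bound to the full matrix with $v^2=cN$. For small $c$, it gives $\|M^\top M-I\|\le\eta$ with probability at least $1-2e^{-cN}$. We work on the intersection of these two events, neither of which depends on $\alpha_2,\dots,\alpha_P$.

*Local uniqueness and stability.* Write $W=AA^\top$ with $A=M\operatorname{diag}(\alpha)^{1/2}$, so that $\|A\|\le\sqrt{2a}$. Let $\alpha_\rho\ge b+\delta$, and let $\mathcal B_\rho$ be the closed ball of radius $R\sqrt N$ centered at $x_\rho$.

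For $x\in\mathcal B_\rho$, let $S$ be the set of coordinates where $x$ and $x_\rho$ differ by more than $\omega$. Then $|S|\le\nu N$. The diagonal entries of $D(x)$ are at most $(1-3\theta)/a$ outside $S$, and at most $1$ on $S$. Hence

$$
\|A^\top D(x)A\|\le(1-3\theta)(1+\eta)+a\|M_S\|^2\le1-\theta. \tag{S7}
$$

The matrices $WD$ and $A^\top DA$ have the same nonzero eigenvalues. So every equilibrium in $\mathcal B_\rho$ is locally exponentially stable.

Two equilibria $x,x'\in\mathcal B_\rho$ satisfy $x-x'=W\bar D(x-x')$, where $\bar D$ is the average of $D$ along the segment joining them. By (S7), the spectral radius of $W\bar D$ is less than one. Thus $x=x'$.

*Existence.* Let $T(y)=A^\top\Psi(Ay)$ and $y_0=\gamma_\rho\sqrt{N/\alpha_\rho}\,e_\rho$, where $e_\rho$ is the $\rho$-th basis vector of $\mathbb R^P$. Then $Ay_0=x_\rho$ and

$$
T(y_0)-y_0=\psi(\gamma_\rho)\sqrt N\operatorname{diag}(\alpha)^{1/2}(M^\top M-I)e_\rho ,
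$$

which has norm at most $\eta\sqrt{aN}$. The matrix $A$ maps the closed ball of radius $\eta\sqrt{aN}/\theta$ about $y_0$ into $\mathcal B_\rho$. By (S7), $T$ is a contraction of that ball into itself. Its fixed point $y$ gives the equilibrium $\hat x_\rho=Ay$. For $\rho\ne1$, we have $|m_1(\hat x_\rho)|\le|m_1(x_\rho)|+R\le\eta+R\le2\delta$. This proves (a).

*Global statement.* If $\alpha_2\le b-\delta$, then $\|B\|<b$, so no equilibrium is marginal. Moreover,

$$
B\xi^1=\sqrt N\,M\operatorname{diag}(0,\alpha_2,\dots,\alpha_P)(M^\top M-I)e_1
$$

has norm at most $\sqrt2\,a\eta\sqrt N$. By Theorem 2, every weakly stable equilibrium lies in $\mathcal B_1$ or $-\mathcal B_1$, and hence equals $\pm\hat x_1$. Lemma 4 completes the proof of (b). ∎

## General Activation Functions

**Theorem 6 (Retrieval without the shape condition).**

1. *Assume only (H1), and let the memories be orthogonal. If $\alpha_1\psi'(3\alpha_2)\ge2$, then every equilibrium other than $\pm x_1$ is linearly unstable. If (H3) also holds, almost every trajectory converges to $x_1$ or $-x_1$.*
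2. *There are an activation function satisfying (H1) and (H3), two orthogonal memories, and weights with $\alpha_2<\alpha^\star$, for which a nonempty open set of initial conditions converges to neither $x_1$ nor $-x_1$.*

*Proof.* 1. Normalize the equilibrium $x$. If it is a multiple of $\mathbf 1$, it is either $x_1$ or the origin, and the origin violates (S1). Otherwise $\beta:=\alpha_2>0$. Put $G(z)=z-\beta\psi(z)$ and

$$
d=x-am\mathbf 1=B\big(\Psi(x)-m\mathbf 1\big).
$$

Since $B\mathbf 1=0$ and $0\preceq B\preceq\beta I$, we have

$$
\langle d\rangle=0,\qquad \langle d^2\rangle\le\beta^2(1-m^2),\qquad \langle d\,G(x)\rangle=\langle d\,(d-\beta\psi(x))\rangle\le0 .
$$

We claim that $\bar G:=\langle G(x)\rangle=(a-\beta)m$ is less than $\beta$. The function $G$ is less than $\beta$ on $(-\infty,0]$. On $[0,\infty)$ it is convex, starts at zero and tends to infinity. If $\bar G\ge\beta$, then $G-\bar G$ has a single zero $z_0$, where it changes sign from negative to positive. Since $x$ is not constant, this would give

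$$
\langle d\,G(x)\rangle=\big\langle(x-z_0)(G(x)-\bar G)\big\rangle>0,
$$

a contradiction.

Thus $am<\beta(1+m)$, and

$$
\langle x^2\rangle=a^2m^2+\langle d^2\rangle\le2\beta^2(1+m)\le4\beta^2 .
$$

By Markov's inequality, at least $5/9$ of the entries satisfy $|x_i|\le3\beta$. Therefore $a\langle\psi'(x)\rangle\ge\frac59a\psi'(3\beta)\ge\frac{10}9$, which violates (S1). The statement about trajectories follows from Lemma 4.

2. Let $\chi(z)=\tanh z+\tanh(\Lambda z)$. At $z=1/4$ we have $|\tanh''z|\le1/2$ and $\tanh'''z<-1$. As $\Lambda\to\infty$, the second summand of $\chi$ tends to $1$ at this point, and its first three derivatives tend to zero. Hence, for large $\Lambda$,

$$
3z(\chi'')^2+(\chi-z\chi')\chi'''<0\qquad\text{at }z=1/4 .
$$

Define $\psi(z)=\frac12\chi\big(2z/(\Lambda+1)\big)$, which satisfies (H1) and (H3). Take $g=(\Lambda+1)/8$ and $\alpha_1=1/\psi'(g)$. The rescaling multiplies the displayed expression by a positive factor, so $\Theta<0$.

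Take $\xi^1=(1,1)^\top$ and $\xi^2=(1,-1)^\top$. At $\alpha_2=\alpha^\star$, the equilibrium $g\xi^2$ is marginal. By Lemma 5(2), it has a compact neighborhood that excludes $\pm x_1$ and on whose boundary the field points strictly inward. This property persists when $\alpha_2$ is lowered slightly below $\alpha^\star$, so the neighborhood remains forward invariant. ∎
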